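# Averaged over Levels, Conformal Validity Costs Exactly One Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes-assisted conformal prediction turns a Bayesian working model into prediction sets that are valid for all exchangeable data. We determine the finite-sample cost of this guarantee when set size is averaged over coverage levels and over any randomisation. The cost is exactly one observation. For every score learned from $n-1$ observations, there is a predictor that uses $n$ observations and has exact coverage at each level $k/(n+1)$. Under every i.i.d. law, its expected average size equals that of the score's own sets, calibrated by an oracle who knows the law. Conversely, every predictor valid under exchangeability is matched or beaten by one such oracle-calibrated score. Neither direction needs stability or regularity. In particular, under any Bayesian model with densities, the optimal conformal sets from $n$ observations have the same expected average size as the highest-density credible sets from $n-1$. For the same criterion, we obtain sharp factors for hedging between valid predictors. We also show that, for Gaussian residuals with known variance, the best trade-off between using a prior and being robust to it converges to the classical trade-off for estimating a normal mean.

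## 1 Introduction

Conformal prediction guarantees coverage for exchangeable data whatever nonconformity score is used (Vovk et al., 2005). The score therefore matters through the size of the sets. When a Bayesian working model (BWM) is correct, its posterior predictive density gives the smallest expected size (Hoff, 2023).

When the BWM is wrong, the sets can be much too large. Ashouritaklimi, Cortinovis and Caron (2026) address this with RoBAS, a family of scores that use a prior on the residual mean and discard it when the data disagree. Their experiments concentrate on small calibration sets, while their robustness theorems describe limits of the scores. Three questions about the sets themselves remain. How much does a Bayesian lose by insisting on validity? How large are the sets under an arbitrary misspecification? Which compromises between efficiency and robustness are possible at all?

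We answer these questions for size averaged over coverage levels, which is essentially the sum-of-$p$-values criterion of Vovk et al. (2016). Under this criterion, valid prediction from $n$ observations is equivalent to learning from $n-1$ observations with calibration supplied free by an oracle.

The key idea is that the average size depends only on the expected rank of the test point, and a rank is a sum of pairwise comparisons. A comparison of the test point with one observation leaves $n-1$ observations to learn from. We show that arbitrary comparisons can be assembled into a valid predictor, and that every valid predictor can be taken apart into comparisons made by a single learned score.

Our contributions, all for level-averaged size and validity under exchangeability, are as follows:

- We characterise the achievable sizes on every data set. They are the functions bounded below by the leave-one-out loss of some learner (Theorem 1). The construction also removes the factor of two in the jackknife+ guarantee, without increasing the size averaged over all error rates below any given one.
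- We prove the one-observation identity for every BWM with densities, and give an exact size formula that holds when the BWM is wrong (Theorem 3).
- We find the sharp factors for hedging between valid predictors (Theorem 5), and the limiting optimal robustness trade-off for Gaussian residuals with known variance (Theorem 7).

## 2 Background

Observations lie in a $\sigma$-finite measure space $(\mathcal Z,\lambda)$, and $\lambda$ measures size. Examples are residuals with Lebesgue measure and labels with counting measure. We fix $n\ge1$ and write $N=n+1$. A vector with entry $i$, or entries $i$ and $j$, removed is written $z_{-i}$ or $z_{-ij}$. All functions are jointly measurable.

### 2.1 Conformal Prediction

A *predictor* is a family of possibly randomised sets $C_1,\dots,C_n$ computed from $z_{1:n}$. Let $\psi_k(y;z_{1:n})$ be the probability that $y\in C_k$. We take $\psi_k$ to be symmetric in $z_{1:n}$, since averaging over orderings changes neither coverage nor expected size.

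The predictor is *valid* if
$$
\mathbb E\,\psi_k(Z_N;Z_{1:n})\ge k/N,\qquad k=1,\dots,n,
$$
for every exchangeable $Z_{1:N}$. It is *exact* if equality always holds. Its sizes and its *average size* are
$$
|C_k|=\int\psi_k(y;z_{1:n})\,\lambda(dy),\qquad W(z_{1:n})=\frac1n\sum_{k=1}^n|C_k|. \tag{1}
$$
For a conformal predictor with $p$-value $\rho(y)$ and no ties, $W=\frac Nn\int(\rho-1/N)\,d\lambda$.

### 2.2 Learners and Oracle Calibration

A *learner* is a score $s(z,u;t)\in[-\infty,\infty]$ that is symmetric in a training set $t\in\mathcal Z^{n-1}$. The argument $u\in(0,1)$ is an auxiliary uniform variable, and small scores mark plausible points. A learner need not satisfy any coverage requirement. With $U,U'$ independent and uniform, put
$$
\tau_s(a,b;t)=\mathbb P\{s(a,U;t)<s(b,U';t)\}+\tfrac12\,\mathbb P\{s(a,U;t)=s(b,U';t)\}.
$$
The *capture volume*
$$
g_s(z;t)=\int\tau_s(a,z;t)\,\lambda(da) \tag{2}
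$$
is the volume that the learner ranks ahead of $z$. It is a version of Massey's (1994) guessing cost. On $\mathbb R$, the score $|z-\hat\theta(t)|$ gives $g_s=2|z-\hat\theta(t)|$.

An oracle who knows the law $P$ of the next observation can threshold the score, randomising at the boundary, to get a set $A_\beta(t)$ of probability exactly $\beta$. Lemma 9 shows that
$$
\int_0^1|A_\beta(t)|\,d\beta=\int g_s(z;t)\,P(dz). \tag{3}
$$
So $\mathcal R_s(P)=\mathbb E_{P^n}\,g_s(Z_n;Z_{1:n-1})$ is the expected average size of the oracle-calibrated sets. Its leave-one-out estimate is
$$
\mathrm{CV}_s(z_{1:n})=\frac1n\sum_{j=1}^n g_s(z_j;z_{-j}).
$$

Covariates are included by taking $\mathcal Z=\mathcal X\times\mathcal Y$ and $\lambda=P_X\otimes\nu$, where $\nu$ measures label sets. Size is then averaged over the test covariate, and the oracle's coverage is marginal over it.

### 2.3 Bayes-Assisted Conformal Prediction

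Let $Q$ be an exchangeable law on $\mathcal Z^n$ with symmetric density $f$ with respect to $\lambda^n$. The main example is the marginal law of a BWM. The *Bayes-assisted predictor* sets $z_N=y$ and ranks the $N$ points by increasing $f(z_{-i})$, breaking ties at random. It puts $y$ in $C_k$ if the rank of $z_N$ is at most $k$. Ashouritaklimi et al. (2026) observe that this ordering agrees with the usual posterior predictive score.

The *Bayes learner* has score $-f(t,z)$, and we write $g_Q$ for its capture volume. Calibrated under the posterior predictive, it gives the highest-density credible sets $H_\beta(t)$. Their expected average size is
$$
G_{n-1}=\int_0^1\mathbb E_Q|H_\beta(Z_{1:n-1})|\,d\beta .
$$

## 3 The Price of Validity

We first construct a valid predictor from any learner (§3.1) and state the equivalence (§3.2). We then specialise to BWMs (§3.3) and consider individual levels (§3.4). Proofs are deferred to Appendix A.

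### 3.1 Sorted Conformal Prediction

A *comparison rule* is a function $\tau(a,b;t)\in[0,1]$ that is symmetric in $t$ and satisfies $\tau(a,b;t)+\tau(b,a;t)=1$. Every $\tau_s$ is one. Different pairs are compared using different training sets, so the comparisons can contain cycles. We resolve them by randomised QuickSort.

> **Algorithm 1: Sorted conformal prediction.** For a candidate $y$, set $z_N=y$.
>
> 1. Independently for each pair $i<j$, draw the arrow $i\to j$ with probability $\tau(z_i,z_j;z_{-ij})$, and otherwise draw $j\to i$.
> 2. Choose a uniformly random pivot $p$. Place the indices with $i\to p$ before it and the others after it. Repeat within each of the two groups.
> 3. Put $y$ in $C_k$ if index $N$ ends in one of the first $k$ positions.

Merely counting arrows gives the leave-one-out cross-conformal set (Vovk, 2015),
$$
J_k=\{y:\ N\to j\text{ for at least }N-k\text{ indices }j\}.
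$$
For absolute residuals, $J_k$ lies inside the jackknife+ interval with nominal error rate $\alpha=1-k/N$. The general coverage guarantee for that interval is $1-2\alpha$ (Barber et al., 2021).

### 3.2 Equivalence with Learning

**Theorem 1 (Valid prediction is leave-one-out learning).**

(a) *For every learner $s$, the sorted predictor of $\tau_s$ is nested and exact. On every data set,*
$$
W(z_{1:n})=\mathrm{CV}_s(z_{1:n}), \tag{4}
$$
$$
\sum_{k>n-m}|C_k|\le\sum_{k>n-m}|J_k|,\qquad m=1,\dots,n. \tag{5}
$$

(b) *For every valid predictor there is a learner $s$ such that $\mathrm{CV}_s(z_{1:n})\le W(z_{1:n})$ on every data set.*

For example, any symmetric regression algorithm yields exact prediction sets whose average length is twice its leave-one-out mean absolute error. Inequality (5) shows that this is not achieved by moving size towards high coverage. Under any nonnegative weights that increase with $k$, the sorted predictor is no larger than the jackknife+.

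Algorithm 1 does not use $\lambda$. With covariates, part (a) therefore also holds at each test covariate $x$, on taking $\lambda=\delta_x\otimes\nu$. The learner in part (b) does depend on $\lambda$.

**Corollary 2 (Equal risk functions).** *For every learner there is an exact predictor with $\mathbb E_{P^n}W=\mathcal R_s(P)$ for all $P$. For every valid predictor there is a learner with $\mathcal R_s(P)\le\mathbb E_{P^n}W$ for all $P$.*

Over any family of distributions, the two problems thus have the same minimax value and the same admissible risk functions. They also have the same optimal Bayes risk under any upper bounds on the risk at other distributions, which is the form a robustness requirement takes.

### 3.3 Bayesian Working Models

**Theorem 3 (One observation).** *Let $Q$ be as in §2.3.*

(a) *The Bayes-assisted predictor is the sorted predictor of the Bayes learner, and apart from ties $C_k=J_k$. On every data set, whether or not $Q$ generated it,*
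$$
W(z_{1:n})=\frac1n\sum_{j=1}^n g_Q(z_j;z_{-j}). \tag{6}
$$

(b) *The minimum of $\mathbb E_QW$ over all valid predictors is $G_{n-1}$, and the Bayes-assisted predictor attains it.*

Formula (6) covers every kind of misspecification, whether of location, scale or tails. The average size is the mean volume of the smallest leave-one-out credible set that reaches the omitted point.

For $\mathcal N(\theta,\sigma^2)$ residuals with known $\sigma$ and prior $\theta\sim\mathcal N(0,\upsilon^2)$, part (b) gives the optimum
$$
2\sqrt{2/\pi}\,\Big\{\sigma^2+\big(\upsilon^{-2}+(n-1)\sigma^{-2}\big)^{-1}\Big\}^{1/2}.
$$

A Bayesian who reports credible sets from all $n$ observations achieves $G_n$. For any BWM with $G_0<\infty$, the costs of validity at sample sizes $1,\dots,T$ therefore telescope to $G_0-G_T$. Their total is bounded however large $T$ is.

### 3.4 Individual Levels

Let $P$ have density $p$, and let $b_k$ be the infimum of $\mathbb E_{P^n}|C_k|$ over valid predictors. This benchmark may use full knowledge of $P$. Put
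$$
G(p)=\tfrac12\iint\min\{p(a),p(b)\}\,\lambda(da)\lambda(db).
$$

**Proposition 4 (Oracle inequality without stability).** *Let $s$ be a learner with $\mathcal R_s(P)<\infty$, and set $\Delta=\mathcal R_s(P)-G(p)$. For its sorted predictor, the excess sizes $\mathbb E_{P^n}|C_k|-b_k$ are nonnegative and average exactly $\Delta$. Consequently,*
$$
\mathbb E_{P^n}|C_k|\le b_{k+r-1}+n\Delta/r,\qquad 1\le r\le N-k .
$$
*If $\lambda(\mathcal Z)<\infty$ and $s$ ranks points by a decreasing estimated density $q$, then $\Delta\le\lambda(\mathcal Z)\,\mathbb E\|q-p\|_1$.*

On a space of finite measure, the $L^1$ error of the posterior predictive thus controls the Bayes-assisted sets at each level, for any prior.

## 4 Applications

### 4.1 Hedging Between Predictors

**Theorem 5 (Sharp hedging).** *Let valid predictors have average sizes $W_1,\dots,W_M$, and let $\pi_l>0$ satisfy $\sum_l\pi_l\le1$. There is a nested exact predictor such that, on every data set,*
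$$
W\le\min_l W_l/\pi_l .
$$
*For every $n$ and $M$ there are valid predictors for which no valid predictor meets this bound when $\sum_l\pi_l>1$.*

Any Bayes-assisted predictor can therefore be inflated by at most $1/(1-\varepsilon)$ so that it never exceeds $1/\varepsilon$ times a chosen baseline, whatever the form of the conflict with the prior.

**Remark 6 (The averaging is needed).** At a single level $k\le n-1$, no finite factors suffice. Let $\mathcal Z=\{1,\dots,N\}$ with counting measure, let $m=N-k\ge2$, and let $S_i$ be the sample consisting of all labels except $i$. One predictor outputs $\emptyset$ on $S_1,\dots,S_m$, and another outputs $\emptyset$ on $S_{m+1}$. Both output $\mathcal Z$ otherwise.

Each misses at most $m$ entries of any vector in $\mathcal Z^N$, because a vector with a repeated label has at most two misses. Hence both have coverage at least $k/N$. A predictor within a finite factor of both misses $m+1$ entries of $(1,\dots,N)$, so it is invalid.

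### 4.2 The Robustness Trade-Off for Gaussian Residuals

Consider the model that motivates RoBAS: i.i.d. $\mathcal N(\theta,\sigma^2)$ residuals with prior guess $\theta=0$. Take $\sigma$ known and $n\ge2$. If $\theta$ were known, the optimal expected average size would be $w_*=2\sigma\sqrt{2/\pi}$. Define the regret of a predictor by
$$
\mathrm{Reg}(\theta)=2(n-1)\big(\mathbb E_\theta W/w_*-1\big).
$$
The distance-to-origin score has zero regret at the origin and unbounded regret elsewhere. The distance-to-average score has $\mathbb E_\theta W=w_*\sqrt{n/(n-1)}$, so its regret is constant and tends to one.

Write $\mu=\theta\sqrt{n-1}/\sigma$. For an estimator $\delta$ based on $X\sim\mathcal N(\mu,1)$, let $R_\delta(\mu)=\mathbb E(\delta(X)-\mu)^2$.

**Theorem 7 (Optimal trade-off).**

(a) *For every $\delta$ there is an exact predictor with $\mathrm{Reg}(\theta)\le R_\delta(\mu)$ for all $\theta$.*

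(b) *For every valid predictor and $0<\eta\le2/5$, there is a $\delta$ with $\mathrm{Reg}(\theta)\ge(1-\eta^2)R_\delta(\mu)$ for all $|\theta|\le\eta\sigma$.*

(c) *For every $c\ge1$, with the first infimum taken over valid predictors,*
$$
\inf\Big\{\mathrm{Reg}(0):\sup_\theta\mathrm{Reg}(\theta)\le c\Big\}\ \le\ \inf\Big\{R_\delta(0):\sup_\mu R_\delta(\mu)\le c\Big\},
$$
*and the left side converges to the right side as $n\to\infty$.*

The right side is the restricted Bayes problem of Hodges and Lehmann (1952), in the case studied by Bickel (1983). Using its solution as the centre of the score in Algorithm 1 gives an asymptotically optimal robust predictor.

### 4.3 Linear Smoothers

Sorting can also improve a standard method on every data set. Let the augmented residual vector be $Ay$, where the $N\times N$ matrix $A=(a_{ij})$ depends equivariantly on the covariates. Full conformal prediction ranks the values $|(Ay)_i|$ (Nouretdinov et al., 2001).

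**Proposition 8.** *Fix the covariates, and suppose that $|a_{ji}|<a_{ii}$ for all $i\ne j$. Let $l_j$ be the length of $\{y_N:|(Ay)_N|<|(Ay)_j|\}$. Full conformal prediction has average length $\frac1n\sum_jl_j$. There is an exact predictor with average length*
$$
\frac1n\sum_{j=1}^n l_j\sqrt{1-\gamma_j^2},\qquad 
\gamma_j=\frac{a_{NN}a_{Nj}-a_{jj}a_{jN}}{a_{NN}a_{jj}-a_{Nj}a_{jN}} .
$$

For ridge regression or least squares, $A=I-H$ with $H$ the hat matrix, and the assumption holds when all leverages are below $1/2$. The numerator of $\gamma_j$ is then $H_{Nj}(H_{NN}-H_{jj})$. Unequal leverages therefore generally give a strict improvement, although a small one when the leverages are small.

## 5 Related Work

**Bayes-assisted conformal prediction.** Wasserman (2011), Fong and Holmes (2021), and Bersson and Hoff (2024) develop conformal methods from Bayesian models. Hoff (2023) identifies the optimal score, and Tibshirani et al. (2026) treat optimality among all valid methods. Attainment in Theorem 3(b) is therefore known, and the new content is the value of the optimum. Burnaev and Vovk (2014) compare conformal and Bayesian ridge intervals asymptotically. The closest work to ours is Ashouritaklimi et al. (2026), whose leave-one-out form of the score exposes the pairwise structure used here.

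**Leave-one-out methods.** Barber et al. (2021) analyse the jackknife+ through tournaments, and Bhattacharyya et al. (2026) use tournaments to correct approximations of full conformal prediction. Amann (2025) proves asymptotic equivalences with cross-conformal prediction under stability. Wang (2024) studies conditional expectations of $p$-values and obtains valid tests by randomising the threshold. Algorithm 1 instead constructs an exact rank whose conditional mean is the cross-conformal one.

**Tools from other fields.** The mean-preserving property of QuickSort is due to Ailon and Mohri (2008). The tournament condition in Lemma 11 is that of Landau (1953) and Moon (1963). Inequality (8) is a version of Border's (1991) condition for two bidders. The construction in Lemma 12 is in the spirit of the embedding of Azéma and Yor (1979).

## 6 Discussion

For level-averaged size, designing a valid predictor reduces exactly to designing a learner with one observation fewer. Upper and lower bounds for either problem transfer to the other, including bounds on robustness to a wrong prior.

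The result has four limitations.

- The equality concerns the average over levels. At individual levels we obtain only bounds, from (5) and Proposition 4.
- The converse does not cover methods valid only under i.i.d. sampling.
- With covariates, the learner in the converse uses their distribution.
- For non-Bayesian learners, Algorithm 1 refits with each candidate label, and its randomised sets need not be connected. Efficient computation in that case remains open.

## Appendix A: Proofs

### A.1 Auxiliary Results

Write $\tilde\lambda$ for the product of $\lambda$ and Lebesgue measure on $(0,1)$. For a comparison rule $\tau$, put $L_\tau(b;t)=\int\tau(a,b;t)\,\lambda(da)$. Thus $g_s=L_{\tau_s}$.

**Lemma 9.** *Identity (3) holds. Moreover, for every learner, every $t$ and every $p\ge0$,*
$$
\int g_s(z;t)\,p(z)\,\lambda(dz)\ge G(p), \tag{7}
$$
*with equality if $\tau_s(a,b;t)=1$ whenever $p(a)>p(b)$.*

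*Proof.* Let $Z\sim P$, and let $S=s(Z,U;t)$ have distribution function $F$. Take an independent uniform $V$. Then $B=F(S-)+V\{F(S)-F(S-)\}$ is uniform, and the threshold of $A_B$ is almost surely $S$.

If $S$ is an atom of $F$, the boundary of $A_B$ is included with probability $V$. Otherwise the boundary has zero volume almost surely, because only countably many level sets have positive volume. Hence
$$
|A_B|=\tilde\lambda\{s<S\}+V\,\tilde\lambda\{s=S\}
$$
almost surely, and taking expectations proves (3).

By symmetrisation, the left side of (7) equals
$$
\tfrac12\iint\{\tau_s(a,b;t)p(b)+\tau_s(b,a;t)p(a)\}\,\lambda(da)\lambda(db).
$$
The integrand is a convex combination of $p(a)$ and $p(b)$. It is at least their minimum, with equality under the stated condition. ∎

**Lemma 10.** *For every comparison rule $\tau$, the sorted predictor is nested and exact, satisfies (5), and has*
$$
W(z_{1:n})=\frac1n\sum_jL_\tau(z_j;z_{-j}).
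$$

*Proof.* Fix the arrows. We first show that the expected number of indices placed after $i$ is $K_i=\#\{j:i\to j\}$, by induction on the number of indices.

If the first pivot is $i$, the number is exactly $K_i$. Suppose the pivot is $p\ne i$. The pivot is placed relative to $i$ according to its arrow. The indices on the same side as $i$ contribute the correct number in expectation, by induction. The indices on the opposite side contribute the error
$$
\#\{j:\ i\to p\to j\to i\}-\#\{j:\ i\to j\to p\to i\}.
$$
Summed over $p$, each of these two terms counts the directed triangles through $i$. The expected error is therefore zero.

Let $R_i$ be the final position of $i$. The law of the algorithm is equivariant under permutations, so $\psi_k(z_i;z_{-i})=\mathbb P(R_i\le k)$. These probabilities sum to $k$, which gives coverage exactly $k/N$ under exchangeability. Nestedness is immediate.

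For $1\le m\le n$,
$$
\sum_{k=n-m+1}^n\mathbf 1\{y\in C_k\}=\min(N-R_N,m),\qquad
\sum_{k=n-m+1}^n\mathbf 1\{y\in J_k\}=\min(K_N,m).
$$
Given the arrows, $N-R_N$ has mean $K_N$. Jensen's inequality followed by integration over $y$ proves (5). For $m=n$ there is equality, and the common mean is $\sum_j\tau(y,z_j;z_{-j})$. Integrating over $y$ gives the formula for $W$. ∎

**Lemma 11.** *For every valid predictor there is a comparison rule $\tau$ such that, on every data set,*
$$
\frac1n\sum_jL_\tau(z_j;z_{-j})\le W(z_{1:n}).
$$

*Proof.* Fix $z\in\mathcal Z^N$. Validity for a uniformly random permutation of $z$ gives $\sum_i\psi_k(z_i;z_{-i})\ge k$. Put $w_i=\sum_k\psi_k(z_i;z_{-i})$. Since $0\le\psi_k\le1$, every set $I$ of $r$ indices satisfies
$$
\sum_{i\in I}w_i\ge\sum_{k=1}^n(k-N+r)_+=\binom r2 .
$$

Give each unordered pair one unit of mass, to be divided between its two members, and give index $i$ capacity $w_i$. By the display, any collection of pairs has total mass at most the capacity of the indices it touches. The max-flow min-cut theorem therefore provides numbers $T_{ij}\ge0$ with
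$$
T_{ij}+T_{ji}=1,\qquad\sum_{j\ne i}T_{ij}\le w_i .
$$

Choose the solution that minimises $\sum T_{ij}^2$. It is unique and is a Borel function of $w$. Uniqueness makes it equivariant under permutations. Hence $T_{ij}=\tau(z_i,z_j;z_{-ij})$ for a comparison rule $\tau$. Integrating $\sum_jT_{Nj}\le w_N$ over $z_N$ proves the claim. ∎

Every $L=L_\tau$ satisfies, for each $t$ and each set $A$ of finite measure,
$$
\int_AL(z;t)\,\lambda(dz)\ge\tfrac12\lambda(A)^2, \tag{8}
$$
because $\iint_{A\times A}\tau=\lambda(A)^2/2$. The next lemma shows that this inequality is enough to recover a learner.

**Lemma 12.** *Let $L(z;t)\in[0,\infty]$ be symmetric in $t$ and satisfy (8). There is a learner with $g_s(z;t)\le L(z;t)$ for all $z$ and $t$.*

*Proof.* Fix $t$ and suppress it. Put $F(c)=\lambda\{L\le c\}$ for $c\ge0$. Applying (8) to finite-measure subsets of $\{L\le c\}$ gives $F(c)\le2c$. Applying it to the whole of that set then gives
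$$
\int_0^cF(x)\,dx=\int(c-L)_+\,d\lambda\le cF(c)-\tfrac12F(c)^2\le\tfrac12c^2 .
$$
We can therefore define the continuous functions
$$
\omega(c)=\Big(c^2-2\int_0^cF(x)\,dx\Big)^{1/2}\in[0,c],\qquad v(c)=c-\omega(c).
$$

At every zero $c$ of $\omega$ we have $F(c)=c$. This is clear for $c=0$. At a positive zero, $\omega^2$ has a minimum, so its one-sided derivatives give $c\le F(c-)\le F(c)\le c$.

*The score.* Write $\ell=L(z)$. If $\ell=\infty$ or $\omega(\ell)=0$, set $s(z,u)=\ell$. Otherwise $\ell$ lies in a component $(a,b)$ of the open set $\{\omega>0\}$. For $\ell\le c<b$, put
$$
S_\ell(c)=\exp\Big(-\int_\ell^c\frac{dx}{\omega(x)}\Big).
$$
Let $s(z,u)$ be the first $c\in[\ell,b)$ with $S_\ell(c)\le u$, and let it equal $b$ if there is none. Then $\mathbb P\{s(z,U)>c\}=S_\ell(c)$. If $b=\infty$, the score is still finite, because $\omega(x)\le x$ forces $S_\ell(c)\to0$.

The function $\omega$ is measurable in $t$ and continuous in $c$. The construction is therefore jointly measurable, and it is symmetric in $t$.

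*Volumes of sublevel sets.* We claim that
$$
\tilde\lambda\{s\le c\}=v(c),\qquad 0\le c<\infty. \tag{9}
$$
If $\omega(c)=0$, then $s\le c$ exactly when $L\le c$, so both sides equal $c$. If $c$ lies in a component $(a,b)$, the left side is
$$
F(c)-\int_{(a,c]}S_\ell(c)\,dF(\ell).
$$
On $(a,b)$, the function $\omega$ is locally Lipschitz, with $\omega'(c)=\{c-F(c)\}/\omega(c)$ almost everywhere. Thus $D=F-v$ satisfies $dD=dF-(D/\omega)\,dc$. Solving this equation from $a'\in(a,c)$ gives
$$
D(c)=D(a')S_{a'}(c)+\int_{(a',c]}S_\ell(c)\,dF(\ell).
$$
As $a'\downarrow a$, we have $D(a')\to F(a)-a=0$, while $S_{a'}(c)\le1$. This proves (9).

*Capture volume.* There is nothing to prove when $\ell=\infty$. Since $v$ is continuous, finite level sets of $s$ are null. For finite $\ell$, (9) therefore gives $g_s(z)=\mathbb E\,v(s(z,U))$. This equals $\ell$ if $\omega(\ell)=0$.

Otherwise $s(z,U)$ has density $S_\ell/\omega$ on $(\ell,b)$. Since $(xS_\ell)'=-vS_\ell/\omega$,
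$$
\int_\ell^c v(x)\frac{S_\ell(x)}{\omega(x)}\,dx=\ell-cS_\ell(c),\qquad c<b .
$$
If $b=\infty$, letting $c\to\infty$ gives $g_s(z)\le\ell$. If $b<\infty$, the atom at $b$ adds $v(b)S_\ell(b-)=bS_\ell(b-)$, and $g_s(z)=\ell$. ∎

### A.2 Proofs of Section 3

*Proof of Theorem 1 and Corollary 2.* Part (a) is Lemma 10 with $\tau=\tau_s$. For part (b), take $\tau$ from Lemma 11 and apply Lemma 12 to $L_\tau$. The corollary follows because $\mathbb E_{P^n}\mathrm{CV}_s=\mathcal R_s(P)$. ∎

*Proof of Theorem 3.* Let $t=z_{-ij}$. Then $f(t,z_i)=f(z_{-j})$ and $f(t,z_j)=f(z_{-i})$. The Bayes learner therefore draws $i\to j$ when $f(z_{-i})<f(z_{-j})$, and tosses a fair coin when these are equal.

QuickSort respects every strict inequality in this ordering. By symmetry, it orders tied indices uniformly at random. Its output is thus the Bayes-assisted ranking. Without ties, $N-R_N=K_N$, so $C_k=J_k$. Formula (6) follows from (4).

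For any valid predictor, Theorem 1(b), exchangeability and (7) give
$$
\mathbb E_QW\ \ge\ \iint g_s(z;t)f(t,z)\,\lambda(dz)\lambda^{n-1}(dt)\ \ge\ \int G(f(t,\cdot))\,\lambda^{n-1}(dt).
$$
Both inequalities are equalities for the Bayes-assisted predictor and the Bayes learner. Applying (3) to the posterior predictive identifies the common value as $G_{n-1}$. ∎

*Proof of Proposition 4.* Validity constrains each level separately. Theorem 3(b) with $Q=P^n$ therefore gives $\frac1n\sum_kb_k=G(p)$. Corollary 2 and the definition of $b_k$ prove the first assertion.

The sequence $b_k$ is nondecreasing and the sorted sets are nested. Hence
$$
\mathbb E|C_k|\le\frac1r\sum_{l=k}^{k+r-1}\mathbb E|C_l|\le b_{k+r-1}+\frac{n\Delta}r .
$$

Finally, fix the training set, and let $g_q$ and $g_p$ be the capture volumes of the scores $-q$ and $-p$. Both take values in $[0,\lambda(\mathcal Z)]$. By (7), $\int(g_q-g_p)q\,d\lambda\le0$. It follows that
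$$
\int(g_q-g_p)p\,d\lambda\le\int(g_q-g_p)(p-q)\,d\lambda\le\lambda(\mathcal Z)\|p-q\|_1 .
$$
Taking expectations completes the proof. ∎

### A.3 Proofs of Section 4

*Proof of Theorem 5.* Apply Lemma 11 to each predictor, obtaining functions $L_1,\dots,L_M$ that satisfy (8). Put $L=\min_lL_l/\pi_l$. Fix $t$, and partition a set $A$ of finite measure into pieces $A_l$ on which index $l$ attains the minimum. By (8) and Cauchy–Schwarz,
$$
\int_AL\,d\lambda\ge\sum_l\frac{\lambda(A_l)^2}{2\pi_l}\ge\frac{\lambda(A)^2}2 .
$$
Lemma 12 gives a learner with $g_s\le L$. Its sorted predictor has $W=\mathrm{CV}_s\le W_l/\pi_l$ for every $l$.

For sharpness, take $\mathcal Z=\mathbb R/\mathbb Z$ with Lebesgue measure. Let learner $l$ score $z$ by the fractional part of $z+\sum_it_i-l/M$. By (4), its sorted predictor has $W_l$ equal to the fractional part of $\sum_jz_j-l/M$.

Choose $\varepsilon>0$ so small that the arcs $(l/M,\,l/M+\varepsilon\pi_l)$ are disjoint. Let $Q$ be uniform on the samples whose sum lies in their union. Every posterior predictive is then uniform on a set of measure $\varepsilon\sum_l\pi_l$. By Theorem 3(b), every valid predictor has
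$$
\mathbb E_QW\ge\frac\varepsilon2\sum_l\pi_l .
$$
Conditionally on the sum lying in arc $l$, the variable $W_l/\pi_l$ is uniform on $(0,\varepsilon)$. The bound $W\le\min_lW_l/\pi_l$ therefore implies $\mathbb E_QW\le\varepsilon/2$, which forces $\sum_l\pi_l\le1$. ∎

*Proof of Theorem 7.* Rescale so that $\sigma=1$. Let $\xi$ be standard normal with density $\varphi$.

(a) Use the score $|z-\hat\theta(t)|$ with $\hat\theta(t)=\delta(\sqrt{n-1}\,\bar t)/\sqrt{n-1}$. The even function $b\mapsto2\mathbb E|\xi+b|$ equals $w_*$ at zero and has second derivative $4\varphi(b)\le w_*$. By (4),
$$
\mathbb E_\theta W\le w_*\big\{1+\tfrac12\mathbb E_\theta(\hat\theta-\theta)^2\big\},
$$
which is the claim.

(b) Take the learner from Theorem 1(b). For each $t$, define
$$
e_t(\theta)=\frac1{w_*}\int g_s(y;t)\varphi(y-\theta)\,dy-1 .
$$
Then $\mathrm{Reg}(\theta)\ge2(n-1)\,\mathbb E_\theta\,e_{Z_{1:n-1}}(\theta)$. The function $e^{\theta^2/2}(1+e_t(\theta))$ is a Laplace transform. It is convex, finite on an interval, continuous on that interval and smooth in its interior.

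If $p$ is nonnegative, even and decreasing in $|y|$, the equality case of (7) gives $G(p)=\int2|y|p(y)\,dy$. Applying (7) to translates of $\varphi$ shows that $e_t\ge0$. The function
$$
q(y)=\varphi(y)+\tfrac13\varphi''(y)=\tfrac13(y^2+2)\varphi(y)
$$
is also of this kind, since $q'(y)=-y^3\varphi(y)/3$. It has $G(q)=4w_*/3$. Applying (7) to its translates gives
$$
e_t''+3e_t\ge1 \tag{10}
$$
in the interior of the interval on which $e_t$ is finite.

Let $\hat\theta(t)$ be the smallest minimiser of $e_t$ on $[-\eta,\eta]$. Truncating $g_s$ expresses $e_t$ as an increasing limit of functions that are measurable in $t$ and continuous in $\theta$. The minimiser therefore exists and is measurable.

Take $\theta\in(\hat\theta,\eta]$ with $e_t(\theta)<\infty$, and put $x=\theta-\hat\theta$. The right derivative of $e_t$ at $\hat\theta$ is nonnegative by minimality. By convexity of the Laplace transform, it is finite and is the limit of $e_t'$ from the right. Variation of constants gives
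$$
e_t(\theta)=e_t(\hat\theta)\cos(\sqrt3x)+e_t'(\hat\theta+)\frac{\sin(\sqrt3x)}{\sqrt3}+\int_0^x(e_t''+3e_t)(\hat\theta+y)\frac{\sin(\sqrt3(x-y))}{\sqrt3}\,dy .
$$
Since $\sqrt3x\le2\sqrt3\eta<\pi/2$, the first two terms are nonnegative. By (10),
$$
e_t(\theta)\ge\frac{1-\cos(\sqrt3x)}3\ge\frac{x^2}2\Big(1-\frac{x^2}4\Big)\ge(1-\eta^2)\frac{x^2}2 .
$$
The same argument applies to the left of $\hat\theta$, and the bound is trivial where $e_t=\infty$ or $x=0$. Thus, for $|\theta|\le\eta$,
$$
\mathrm{Reg}(\theta)\ge(1-\eta^2)(n-1)\,\mathbb E_\theta(\hat\theta-\theta)^2 .
$$
Conditioning $\sqrt{n-1}\,\hat\theta$ on the sufficient statistic $\sqrt{n-1}\,\bar t$ gives the required $\delta$.

(c) The inequality follows from (a). Let $r$ be the lower limit of the left side as $n\to\infty$. Along a subsequence, choose feasible predictors with $\mathrm{Reg}(0)\to r$, and apply (b) with $\eta=n^{-1/4}$. This gives estimators $\delta_n$ with
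$$
\limsup R_{\delta_n}(0)\le r,\qquad\limsup R_{\delta_n}(\mu)\le c\quad\text{for every }\mu .
$$
They are bounded in $L^2(\varphi)$. By weak compactness and Mazur's lemma, a sequence of convex combinations of their tails converges almost everywhere to some $\delta$. Convexity of the risk and Fatou's lemma give $R_\delta(0)\le r$ and $R_\delta(\mu)\le c$ for all $\mu$. The right side is therefore at most $r$. ∎

*Proof of Proposition 8.* Fix $i\ne j$ and all the other responses. By assumption, $d_{ij}=a_{ii}a_{jj}-a_{ij}a_{ji}>0$. There is thus a unique value $(c_i,c_j)$ of $(y_i,y_j)$ at which both residuals vanish. With $u_i=y_i-c_i$ and $u_j=y_j-c_j$, the two residuals are $a_{ii}u_i+a_{ij}u_j$ and $a_{ji}u_i+a_{jj}u_j$.

Put $D_{ij}=a_{ii}^2-a_{ji}^2>0$. As $u_i$ varies, the first residual is smaller in absolute value exactly between the points
$$
\frac{a_{jj}-a_{ij}}{a_{ii}-a_{ji}}\,u_j\qquad\text{and}\qquad-\frac{a_{jj}+a_{ij}}{a_{ii}+a_{ji}}\,u_j .
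$$
This interval has length $2d_{ij}|u_j|/D_{ij}$.

Now draw $i\to j$ when $D_{ij}u_i^2<D_{ji}u_j^2$, with a fair coin for ties. This defines a comparison rule. For covariates that violate the assumption, retain the original comparisons. The new interval has length $2|u_j|\sqrt{D_{ji}/D_{ij}}$, which is $\sqrt{D_{ij}D_{ji}}/d_{ij}$ times the old length. Expanding shows that
$$
D_{ij}D_{ji}=d_{ij}^2-(a_{ii}a_{ij}-a_{jj}a_{ji})^2 .
$$
For $i=N$, the ratio of lengths is therefore $\sqrt{1-\gamma_j^2}$. Ties have zero length under both rules. Lemma 10, applied to each rule with $\lambda=\delta_{x_N}\otimes\mathrm{Leb}$, gives the two stated averages. ∎
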